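# Which velocities can a Brenier map have? A quartic threshold for the convexity constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\phi$ be convex and let $h$ be a test function. Salim recently showed that, at each point where $\nabla^2\phi$ is positive definite, the gradient of the biconjugate $(\phi+th)^{**}$ equals $\nabla\phi+t\nabla h$ for small $t$. We ask whether some curve of gradients of convex functions, obtained by biconjugation or in any other way, leaves $\nabla\phi$ with velocity $\nabla h$ in $L^2$.

The answer depends on the modulus of convexity of $\phi$. If it is at least of order $r^4$, such a curve exists for every $h$. For each $q>4$ and each dimension $d\ge2$, there is a potential with modulus at least of order $r^q$ for which it exists for no $h\neq0$. The gradient of this potential is an optimal map between two densities bounded above and below on a cube, so the pointwise expansion is exact almost everywhere. In $L^p$, the critical exponent is $\min(4,2p/(p-1))$.

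As a consequence, a strictly convex minimizer of a quadratic energy under the convexity constraint need not solve the Euler–Lagrange equation.

## 1 Introduction

### 1.1 Mathematical context

By the theorem of Brenier (1991), the optimal maps for the quadratic cost issued from an absolutely continuous measure $\mu$ are gradients of convex functions. They form a convex cone, and differentiating a functional on this cone requires curves that stay inside it. The obvious candidate $\nabla\phi+t\nabla h$, with $h\in C_c^2$, may leave the cone immediately.

Motivated by a lemma of Gangbo (1994) on the Fenchel transform, Salim (2025, Proposition 1) convexifies the perturbed potential and proves that
$$
\nabla(\phi+th)^{**}(x)=\nabla\phi(x)+t\nabla h(x)\qquad\text{for }|t|<t_x, \tag{1}
$$
at every $x$ where the Alexandrov Hessian $\nabla^2\phi(x)$ is positive definite. Strict convexity alone does not guarantee this hypothesis almost everywhere (a.e.), as a primitive of a strictly increasing singular function shows. It does hold $\mu$-a.e. when the target $\nabla\phi\#\mu$ is absolutely continuous (McCann, 1997).

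Since $t_x$ depends on $x$, Equation (1) does not provide a velocity in $L^2(\mu)$, the space in which transport maps are usually compared. This leads to our question. Is there *any* family of convex functions $\phi_t$ such that
$$
\|\nabla\phi_t-\nabla\phi-t\nabla h\|_{L^p}=o(t)\qquad\text{as }t\downarrow0\,? \tag{2}
$$
In other words, is $\nabla h$ tangent to the cone of Brenier maps at $\nabla\phi$?

### 1.2 Variational context

Two lines of work suggest a positive answer. The first is the linearization of the Monge–Ampère equation. Following Loeper (2005), González-Sanz and Sheng (2024) and Caja-Lopez et al. (2026) differentiate Brenier potentials along curves of positive densities that are at least Hölder continuous. In that setting the potentials are strongly convex.

The second is the calculus of variations under a convexity constraint. Lions (1998) and Carlier and Lachand-Robert (2008) described the Lagrange multipliers of this constraint. In the monopolist's problem of Rochet and Choné (1998), the multiplier acts only along the flat pieces of the minimizer, and the unconstrained Euler–Lagrange equation holds in the region of strict convexity; see also McCann et al. (2024, Theorem 1.1). There the multiplier is a measure. The multipliers relevant to (2) are divergences of $L^{p'}$ fields, and we know of no earlier work deciding whether they can be active at a strictly convex function.

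### 1.3 Contribution

Let $d\ge 2$, $1\le p<\infty$ and $p'=p/(p-1)$. We prove that (2) can be achieved for all $h$, at all potentials with modulus of convexity $r^q$, if and only if
$$q\le\min(4,2p').$$
Among potentials whose Hessian determinant is bounded below, and for $p\le2$, the exact condition is $q\le2+p'$. Above these thresholds, a single potential rules out all nonzero test functions.

For optimal maps between densities bounded above and below on convex domains, it follows that (2) can always be achieved for $p=1$ and can fail for each $p>1$.

### 1.4 Outline

Section 2 contains the statements, their proofs and two applications. Section 3 explains where the exponent $4$ comes from and which ingredients are borrowed. Section 4 lists what remains open.

## 2 Main mathematical results

Throughout, $d\ge2$, $1\le p<\infty$, $2<q<\infty$, and $U\subset\mathbb R^d$ is bounded, open and convex. We write $Q(x)=|x|^2/2$ and
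$$\delta_u^2\phi(x)=\phi(x+u)+\phi(x-u)-2\phi(x).$$
The Fenchel transform of $f$ is $f^*$, and $f^{**}$ is the supremum of the affine minorants of $f$.

A convex function $\phi$ is **$q$-convex in $U$** if, for every compact $K\subset U$, there are $c,r>0$ such that
$$\delta^2_u\phi(x)\ge c|u|^q\qquad\text{for }x\in K,\ |u|\le r.$$
This implies strict convexity in $U$, and the condition weakens as $q$ grows. A function $h\in C_c^2(U)$ is **$p$-admissible at $\phi$** if (2) holds in $L^p(U)$ for some functions $\phi_t$ that are convex on $U$.

The Monge–Ampère measure of $\phi$ is $M_\phi(E)=|\partial\phi(E)|$. It is weakly continuous under locally uniform convergence of $\phi$, and its absolutely continuous part has density $\det\nabla^2\phi$ (McCann, 1997; Figalli, 2017).

We begin with the positive result.

**Proposition 1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and $q$-convex in $U$. Assume one of the following:*

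*(a) $q\le\min(4,2p')$;*

*(b) $p\le2$, $q\le2+p'$, and $\det\nabla^2\phi$ is bounded below by a positive constant a.e. in $U$.*

*Then every $h\in C_c^2(U)$ is $p$-admissible at $\phi$, with $\phi_t=\phi$ outside a fixed compact subset of $U$ for small $t$. If the inequality on $q$ is strict, one can take $\phi_t=(\phi+th)^{**}$.*

**Remark 1.** Suppose that $\nabla\phi^*$ is locally $\alpha$-Hölder, $0<\alpha<1$, on an open set containing $\partial\phi(U)$. For $x$ in a compact subset of $U$, $\xi\in\partial\phi(x)$ and small $\eta$, Fenchel's inequality at $(x+u,\xi+\eta)$ gives
$$\phi(x+u)-\phi(x)-\langle\xi,u\rangle\ge\langle\eta,u\rangle-C|\eta|^{1+\alpha}.$$
Optimizing in $\eta$ shows that $\phi$ is $(1+1/\alpha)$-convex in $U$. For $p=2$, it is therefore enough that the inverse map be $1/3$-Hölder.

*Proof.* Set
$$f_t=\phi+th,\qquad e_t=f_t-f_t^{**}\ge0,\qquad \gamma=\frac q{q-2}>1,$$
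where $t>0$ is small. Fix $r>0$ so small that, with $K=\operatorname{supp}h+\bar B(0,2r)$, the set $K+\bar B(0,2r)$ lies in $U$ and $\delta_u^2\phi\ge c|u|^q$ on it for $|u|\le r$.

Given $x$ and $\xi\in\partial\phi(x)$, let $D(u)=\phi(x+u)-\phi(x)-\langle\xi,u\rangle$. This function is convex, nonnegative and zero at the origin, hence nondecreasing along rays.

**1) Outside $K$.** Let $x\notin K$, $x+u\in\operatorname{supp}h$ and $v=ru/|u|$. Since $|u|>2r$,
$$D(u)\ge D(u)-2D(u-v)+D(u-2v)=\delta_v^2\phi(x+u-v)\ge cr^q.$$
If $t\|h\|_\infty\le cr^q$, the supporting plane of $\phi$ at $x$ therefore lies below $f_t$. Hence $e_t(x)=0$.

**2) On $K$.** Let $x\in K$. For $|u|\le2r$ we have $D(u)\ge\delta^2_{u/2}\phi(x+u/2)\ge c|u/2|^q$. By convexity, $D(u)\ge c'|u|$ for $|u|\ge2r$. Moreover,
$$|h(x+u)-h(x)-\langle\nabla h(x),u\rangle|\le C_1\min(|u|^2,|u|).$$
Thus $f_t(x+u)-f_t(x)-\langle\xi+t\nabla h(x),u\rangle$ is at least $D(u)-C_1t|u|^2$, and it is nonnegative for $|u|\ge2r$ when $C_1t\le c'$. This provides an affine minorant of $f_t$, and
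$$
e_t(x)\le\sup_{|u|\le2r}\big(C_1t|u|^2-D(u)\big)\le Ct^\gamma. \tag{3}
$$

**3) Gradient.** The convex functions $f_t^{**}$ satisfy $|f_t^{**}-\phi|\le t\|h\|_\infty$. Their Lipschitz constants on $U$ and the masses $\Delta f_t^{**}(K)$ are therefore bounded uniformly in $t$. The function $e_t$ is Lipschitz, nonnegative and supported in $K$. Integrating by parts and using $\Delta\phi\ge0$,
$$
\int|\nabla e_t|^2=\int e_t\,d(\Delta f_t^{**}-\Delta\phi-t\Delta h)\le Ct^\gamma. \tag{4}
$$
In case (a), let $s=\max(p,2)$. Since $|\nabla e_t|\le C$,
$$\|\nabla e_t\|_{L^s}\le Ct^{\gamma/s}. \tag{5}$$
The assumption reads $q\le2s'$, which is equivalent to $\gamma/s\ge1$.

**4) With a lower bound on the determinant.** In case (b), we show that the open set $E=\{e_t>0\}$ satisfies $|E|\le Ct$. Let $\psi(\xi)=\max_{y\in\bar U}(\langle\xi,y\rangle-\phi(y))$, and take $x\in E$ and $\xi\in\partial\phi(x)$. The function
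$$g(\eta)=\psi(\xi+\eta)-\psi(\xi)-\langle x,\eta\rangle$$
is convex, nonnegative and zero at the origin. By (3), there is $u$ with $0<|u|\le2r$ and $D(u)<C_1t|u|^2$. For $\eta=2C_1tu$,
$$g(\eta)\ge\langle\eta,u\rangle-D(u)\ge\frac{|\eta|^2}{4C_1t}.$$
On the other hand, $g(\eta)$ is at most the mean of $g$ on $B(\eta,|\eta|)$, hence at most $2^d$ times its mean on $B(0,2|\eta|)$. The mean of $g$ on $\partial B(0,\varrho)$ equals $c_d\int_0^\varrho b^{1-d}\Delta\psi(B(\xi,b))\,db$. For small $t$ we deduce
$$\sup_{0<b\le1}b^{-d}\Delta\psi(B(\xi,b))\ge c/t\qquad\text{for all }\xi\in\partial\phi(E).$$
Since $\partial\phi(K)$ is bounded, the weak-type maximal inequality for measures gives $|\partial\phi(E)|\le Ct$. As $|\partial\phi(E)|\ge\int_E\det\nabla^2\phi$, we obtain $|E|\le Ct$.

Now let $s=p$. Since $\nabla e_t=0$ a.e. outside $E$, Hölder's inequality and (4) give
$$\|\nabla e_t\|_{L^s}\le Ct^{\frac1p-\frac12+\frac\gamma2}=Ct^{\frac1p+\frac1{q-2}}. \tag{6}$$
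The exponent is at least $1$ exactly when $q\le2+p'$.

**Conclusion.** If the inequality on $q$ is strict, (5) or (6) gives $\|\nabla e_t\|_{L^p}=o(t)$, as required.

In the case of equality we have $1<s<\infty$. The functions $v_t=(f_t^{**}-\phi)/t=h-e_t/t$ tend to $h$ uniformly by (3), and their gradients are bounded in $L^s$. Hence $\nabla v_t\rightharpoonup\nabla h$ in $L^s$. By Mazur's lemma, there are finite convex combinations $g_k$ of the $v_t$ such that $\nabla g_k\to\nabla h$ strongly.

For $0\le t\le t'$, the function $\phi+tv_{t'}=(1-t/t')\phi+(t/t')f_{t'}^{**}$ is convex. We can therefore choose $t_k\downarrow0$ such that $\phi+tg_k$ is convex for $0\le t\le t_k$. The family $\phi_t=\phi+tg_k$, for $t_{k+1}<t\le t_k$, satisfies (2). ∎

Our main result is that both thresholds are optimal.

**Proposition 2.** *Let $U=(0,1)^d$ and $q>\min(4,2p')$. There is a convex function $\phi:\mathbb R^d\to\mathbb R$, $q$-convex in $U$, with the following property. For every nonzero $h\in C_c^2(U)$ there is $c_h>0$ such that*
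$$
\|\nabla v-\nabla\phi-t\nabla h\|_{L^p(U)}\ge c_h|t|\qquad\text{for all }t\in\mathbb R\text{ and all convex }v:U\to\mathbb R. \tag{7}
$$
*If $q>2+p'$, one can require in addition that $M_\phi$ have a density between two positive constants, and that $\nabla\phi$ push $M_\phi|_U$ forward to the Lebesgue measure on $U$.*

**Remark 2.** For $p=2$, both conditions read $q>4$. In the second case $\nabla^2\phi$ is positive definite a.e., so (1) holds at almost every point. Yet (7) excludes every way of restoring convexity, including biconjugation, $L^2$ projection and Brenier's polar factorization of $\nabla\phi+t\nabla h$.

The proof rests on a self-affine planar potential that carries a nonzero Lagrange multiplier. Let $\Omega=\bar B(0,8)\subset\mathbb R^2$.

**Lemma 3.** *Let $q/2\le a<q$ satisfy*
$$\frac{q-a}{p}+\frac a{p'}>2. \tag{8}$$
*There are a convex function $\Phi:\mathbb R^2\to\mathbb R$, a compact null set $\Sigma\subset\Omega$ and a field $Z\in L^{p'}(\mathbb R^2;\mathbb R^2)$ supported in $\Omega$ with the following properties.*

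*(i) $\Phi=Q$ outside $\Omega$, $\Phi$ is smooth with positive definite Hessian outside $\Sigma$, and $\delta_u^2\Phi(x)\ge c\min(|u|^2,|u|^q)$ for some $c>0$ and all $x,u$.*

*(ii) For $v$ Lipschitz on $\Omega$, let $T(v)=\int\langle Z,\nabla v\rangle$. Then*
$$T(\Phi)=0,\qquad T(v)\ge0\ \text{ if $v$ is convex},\qquad T(v)\le\max_\Omega\partial_{11}v\ \text{ if }v\in C^2,$$
*and $T(v)=0$ if $v$ vanishes near $\Sigma$.*

*(iii) If $a=q-1$, then $M_\Phi$ has a density with values in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\ge1$.*

*(iv) If $a=q/2$ and $0<\alpha<1-4/q$, one can take $\Phi\in C^{1,1}$ and $Z\in C^{0,\alpha}$.*

*Proof.* **1) The cells.** Let $A=1000$, let $N$ be a large integer, and set
$$\lambda=N^{-a},\quad\kappa=N^{-q},\quad\sigma=\frac{A\kappa}\lambda,\quad\tau=A\kappa N^2,\quad R=\Big\lfloor\frac1{64\sigma}\Big\rfloor .$$
As $N\to\infty$, $\sigma$ and $\tau$ tend to zero, and $R\ge cN^{q-a}$ with an absolute constant $c>0$. We have $\lambda\le1/N$ and $\lambda^2\le\kappa$, so
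$$\sigma\ge A\lambda,\qquad\sigma^2\ge A^2\kappa. \tag{9}$$
Consider the pairs of integers $i=(k,j)$ with
$$0\le k\le4N-4,\qquad0\le j<32R,\qquad j\equiv k\pmod{32}.$$
Each $k$ appears in exactly $R$ pairs. Define
$$z_i=(k/N,\,j\sigma),\qquad L=\operatorname{diag}(1/N,\lambda),\qquad S_i(x)=z_i+Lx,\qquad\Omega_i=S_i(\Omega).$$
The centers $z_i$ lie in $[0,4]\times[0,\frac12]$. For large $N$, each cell $\Omega_i$ lies in $B(0,5)$, and $S_i$ maps $\Pi=[0,4]\times[0,1]$ into itself.

**2) The first generation.** Fix a smooth radial function $W$ with positive definite Hessian, such that $W=Q$ on $\Omega$ and $0\le W(x)\le9|x|$. To obtain it, continue the radial derivative of $Q$ beyond $8$ with positive slope and values below $9$.

Let $\ell_i$ be the tangent plane at $z_i$ to $g(x)=16+\frac12(\tau x_1^2+x_2^2)$, that is,
$$\ell_i(x)=g(x)-\tfrac12\big(A\kappa(Nx_1-k)^2+(x_2-j\sigma)^2\big),$$
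and let $P_i=\ell_i+\kappa\,W\circ S_i^{-1}$. We claim that, for large $N$,
$$Q\ge P_i+\tfrac12\ \text{ on }\{|x|\ge7\},\qquad P_i>\max\big(Q,\max_{i'\ne i}P_{i'}\big)\ \text{ on }\Omega_i. \tag{10}$$
The first inequality follows from
$$P_i(x)\le16+(4\tau+\tfrac12)|x|+9\tfrac\kappa\lambda(|x|+5)\le17+|x|.$$
For the second, let $x\in\Omega_i$. Then
$$P_i(x)\ge\ell_i(x)\ge g(x)-32(A+1)\kappa\ge15>Q(x).$$
Take $i'=(k',j')\ne i$, and put $s_1=|Nx_1-k'|$ and $s_2=|x_2-j'\sigma|/\sigma$. If $j'=j$, then $|k-k'|\ge32$, so $s_1\ge24$ and
$$P_i(x)-P_{i'}(x)\ge\tfrac{A\kappa}2(s_1^2-64)-9\kappa(s_1+8)>0.$$
If $j'\ne j$, then $s_2\ge1-8/A\ge\frac12$ by (9). Using (9) again,
$$
\begin{aligned}
P_i(x)-P_{i'}(x)&\ge\kappa\big(\tfrac A2s_1^2-9s_1\big)+\sigma^2\big(\tfrac12s_2^2-\tfrac9As_2\big)-32(A+1)\kappa\\
&\ge\kappa\big(-1+\tfrac{A^2}{10}-32(A+1)\big)>0.
\end{aligned}
$$
This proves (10). In particular, the cells $\Omega_i$ are pairwise disjoint.

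We now use the regularized maximum $(y_l)_l\mapsto\mathbb E\max_l(y_l+\varepsilon Y_l)$, where the $Y_l$ are independent with a smooth even density supported in $[-1,1]$. This function is smooth and convex, and its partial derivatives are nonnegative with sum $1$. It equals $y_l$ when $y_l$ exceeds all other entries by $2\varepsilon$.

Let $\Phi_1$ be the regularized maximum of $Q$ and all the $P_i$. For small $\varepsilon$, (10) gives $\Phi_1=Q$ on $\{|x|\ge7\}$ and $\Phi_1=P_i$ on $\Omega_i$. The Hessian of $\Phi_1$ dominates a convex combination of positive definite matrices. By compactness, there is $c_0\in(0,1]$, depending on $N$, such that
$$c_0\,\mathrm{Id}\preceq\nabla^2\Phi_1\preceq c_0^{-1}\,\mathrm{Id}.$$

**3) The potential.** For a word $I=(i_1,\dots,i_n)$, put $S_I=S_{i_1}\circ\dots\circ S_{i_n}$ and $\Omega_I=S_I(\Omega)$. The empty word gives the identity. With $G=\Phi_1-Q$, define
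$$\Phi_n=Q+\sum_{|I|<n}\kappa^{|I|}\,G\circ S_I^{-1},\qquad\Phi=\lim_n\Phi_n,\qquad\Sigma=\bigcap_n\bigcup_{|I|=n}\Omega_I.$$
The terms of a given generation have disjoint supports, so $\|\Phi-\Phi_n\|_\infty\le C_0\kappa^n$. The set $\Sigma$ is null because $\sum_i|\Omega_i|<|\Omega|$, and outside $\Sigma$ the series is locally finite.

Outside the cells $\Omega_i$ we have $\Phi_{n+1}=\Phi_1$. On $\Omega_i$, only the empty word and the words starting with $i$ contribute. Hence
$$\Phi_{n+1}\circ S_i=\ell_i\circ S_i+\kappa\,\Phi_n\qquad\text{on }\Omega. \tag{11}$$
By induction, for $n\ge1$ every value of $\nabla^2\Phi_n$ has the form
$$\kappa^lL^{-l}HL^{-l},\qquad0\le l<n,\quad H\text{ a value of }\nabla^2\Phi_1. \tag{12}$$
Since $\kappa L^{-2}=\operatorname{diag}(N^{2-q},N^{2a-q})$ and $2a\ge q$, we get $\nabla^2\Phi_n\succeq c_0N^{(2-q)n}\,\mathrm{Id}$ for all $n\ge0$. Thus $\Phi$ is convex, and
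$$\delta_u^2\Phi(x)\ge N^{-qn}\big(c_0N^{2n}|u|^2-4C_0\big).$$
For $u\neq0$, take the least $n\ge0$ with $c_0N^{2n}|u|^2\ge8C_0$. The right-hand side is then at least $\frac{c_0}2N^{(2-q)n}|u|^2$. Either $n=0$ or $N^n\le C/|u|$, and (i) follows.

If $a=q-1$, then $\det(\kappa L^{-2})=1$, so the matrices (12) have determinant in $[c_0^2,c_0^{-2}]$. Weak continuity of the Monge–Ampère measure gives (iii). If $a=q/2$, these matrices are uniformly bounded, so $\Phi\in C^{1,1}$.

**4) The multiplier.** Let $\beta$ be the density of a sum of four independent uniform variables on $[0,1]$. It is supported in $[0,4]$ and of class $C^2$, and $\beta''$ is Lipschitz. Separating the first digit in base $N$ of each variable gives
$$\beta(y)=N\sum_{k=0}^{4N-4}b_k\,\beta(Ny-k), \tag{13}$$
where $(b_k)$ is the law of the sum of the four digits. In particular $0\le b_k\le1/N$. For $i=(k,j)$, put $w_i=b_k/R$, so that $\sum_iw_i=1$ and $w_i\le1/(NR)$. Put $w_I=w_{i_1}\cdots w_{i_n}$.

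Fix a smooth probability density $\theta$ supported in $[0,1]$. Consider the probability densities
$$\rho_0(x)=\beta(x_1)\theta(x_2),\qquad\rho_n=(N/\lambda)^n\sum_{|I|=n}w_I\,\rho_0\circ S_I^{-1},$$
and the functionals
$$T_n(v)=\int v\,\partial_{11}\rho_n=N^{2n}\sum_{|I|=n}w_I\,T_0(v\circ S_I).$$
From the first expression, $T_n(v)\ge0$ for convex $v$, and $T_n(v)\le\max_\Omega\partial_{11}v$ for $v\in C^2$. If $v$ vanishes near $\Sigma$, then $T_n(v)=0$ for large $n$. By (11), $\Phi\circ S_I-\kappa^{|I|}\Phi$ is affine on $\Omega$, so
$$T_n(\Phi)=(N^2\kappa)^n\,T_0(\Phi)\longrightarrow0.$$
To prove (ii), it remains to show that $T_n$ converges to a functional of the required form.

**5) Convergence.** By (13), $\rho_1$ and $\rho_0$ have the same first marginal. Both are supported in $\Pi$. Hence the Lipschitz function
$$F_0(x)=\int_{-\infty}^{x_2}\partial_{11}(\rho_0-\rho_1)(x_1,y)\,dy$$
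is supported in $\Pi$, and $(T_1-T_0)(v)=\int F_0\,\partial_2v$. Applying this to each $v\circ S_I$ and changing variables,
$$(T_{n+1}-T_n)(v)=\int F_n\,\partial_2v,\qquad F_n=N^{3n}\sum_{|I|=n}w_I\,F_0\circ S_I^{-1}.$$
The summands have disjoint supports, so
$$\|F_n\|_\infty\le(N^2/R)^n\|F_0\|_\infty,\qquad\|F_n\|_1=(N^2\lambda)^n\|F_0\|_1.$$
By interpolation, $\|F_n\|_{p'}\le C_N\,\vartheta^n$, where
$$\vartheta=N^2R^{-1/p}\lambda^{1/p'}\le CN^{2-\frac{q-a}p-\frac a{p'}}$$
and $C$ does not depend on $N$. By (8), we can fix $N$ so large that $\vartheta<1$. Then
$$Z=\Big(-\partial_1\rho_0,\ \sum_{n\ge0}F_n\Big)$$
belongs to $L^{p'}$, and $T_n(v)\to\int\langle Z,\nabla v\rangle$ for every Lipschitz $v$. This proves (ii).

Finally, $\operatorname{Lip}(F_n)\le C_N(N^2/(R\lambda))^n$, so $\|F_n\|_{C^{0,\alpha}}\le C_N(N^2R^{-1}\lambda^{-\alpha})^n$. When $a=q/2$, the ratio is at most $CN^{2-(1-\alpha)q/2}$. It is less than $1$ if $\alpha<1-4/q$ and $N$ is large, which completes (iv). ∎

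*Proof of Proposition 2.* If $q>2+p'$, take $a=q-1$. Otherwise, take $a=q/2$ if $q>4$, and take $a$ close to $q$ if $q>2p'$. In each case (8) holds. Let $\Phi,\Sigma,T$ be given by Lemma 3.

We first work in the plane, and insert a small copy of $\Phi$ in each ball of a countable base $(B_k)_{k\ge1}$ of $U=(0,1)^2$. For a continuous function $\varphi$ on $\mathbb R^2$, put
$$m(\varphi)=\inf_{x,\ u\ne0}\frac{\delta_u^2\varphi(x)}{\min(|u|^2,|u|^q)}.$$
We construct continuous functions $\varphi_k$ and increasing compact null sets $K_k$, starting from $\varphi_0=Q$ and $K_0=\emptyset$, such that:

- $\varphi_k=Q$ outside $U$ and $m(\varphi_k)>1/2$, so that $\varphi_k$ is convex;
- $\varphi_k$ is smooth with positive definite Hessian outside $K_k$;
- if $a=q-1$, then $M_{\varphi_k}(K_k)=0$ and $(2\Lambda)^{-1}<\det\nabla^2\varphi_k<2\Lambda$ outside $K_k$.

**1) Preserving the modulus.** Suppose that $m(\varphi)>1/2$, and that $\varphi^s\to\varphi$ uniformly as $s\to0$, with $\varphi^s=\varphi$ outside $B(z,Cs)$. Suppose also that, for some fixed $\varrho>0$ and all small $s$,
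$$\delta_u^2\varphi^s(x)\ge|u|^q\qquad\text{whenever }x\pm u\in B(z,\varrho). \tag{14}$$
Then $m(\varphi^s)>1/2$ for small $s$. Indeed, if $|u|\le\varrho/4$, the segment $[x-u,x+u]$ either misses $B(z,Cs)$ or lies in $B(z,\varrho)$. For $|u|>\varrho/4$, uniform convergence suffices.

**2) Making the potential quadratic near a point.** Let $\varphi=\varphi_{k-1}$ and choose $z\in B_k\setminus K_{k-1}$. Put $H=\nabla^2\varphi(z)$ and $\hat H=H/\sqrt{\det H}$. Let $P$ be the quadratic polynomial with Hessian $\hat H$ that agrees with $\varphi$ to first order at $z$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon$, with $\bar B(z,\varepsilon)\subset B_k\setminus K_{k-1}$, set
$$\chi_\varepsilon(x)=\chi\Big(\frac{\log|x-z|}{\log\varepsilon}\Big),\qquad\tilde\varphi=\varphi+\chi_\varepsilon(P-\varphi).$$
Then $\tilde\varphi=\varphi$ outside $B(z,\varepsilon)$ and $\tilde\varphi=P$ on $B(z,\varepsilon^2)$. Since $|x-z||\nabla\chi_\varepsilon|+|x-z|^2|\nabla^2\chi_\varepsilon|\le C/|\log\varepsilon|$,
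$$\nabla^2\tilde\varphi=(1-\chi_\varepsilon)H+\chi_\varepsilon\hat H+o(1)\qquad\text{uniformly on }B(z,\varepsilon).$$
The main term is a multiple of $H$ whose determinant lies between $\det H$ and $1$. The strict determinant bounds therefore persist for small $\varepsilon$. Moreover, $\nabla^2\tilde\varphi\succeq c\,\mathrm{Id}$ on a fixed ball around $z$, uniformly in $\varepsilon$. Since $q>2$, this gives (14) for small $\varrho$. By Step 1, we can fix $\varepsilon$ such that $\tilde\varphi$ has all three properties and $\|\tilde\varphi-\varphi\|_\infty\le2^{-k}$.

**3) Inserting a copy.** Write $\hat H=\Gamma^\top\Gamma$, with $\Gamma$ upper triangular and $\det\Gamma=1$. For small $r>0$, define
$$\Psi_k(y)=z+r\Gamma^{-1}y,\qquad\varphi_k=\tilde\varphi+r^2(\Phi-Q)\circ\Psi_k^{-1},\qquad K_k=K_{k-1}\cup\Psi_k(\Sigma).$$
The added term is supported in $\Psi_k(\Omega)\subset B(z,\varepsilon^2/2)$. On $B(z,\varepsilon^2)$, the function $\varphi_k$ equals $r^2\Phi\circ\Psi_k^{-1}$ plus an affine function. By Lemma 3(i), its second differences in this ball are at least $c\min(|u|^2,r^{2-q}|u|^q)$, with $c$ independent of $r$. So (14) holds again.

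We fix $r$ such that $m(\varphi_k)>1/2$ and $\|\varphi_k-\tilde\varphi\|_\infty\le2^{-k}$. The other two properties follow from Lemma 3(i), Lemma 3(iii) and $\det\Gamma=1$.

**4) The limit.** The $\varphi_k$ converge uniformly to a convex function $\phi$ with $m(\phi)\ge1/2$. Put $T^k(v)=T(v\circ\Psi_k)$. Being nonnegative on convex functions, $T$ vanishes on affine ones. Hence $T^k(\varphi_k)=r^2T(\Phi)=0$.

Each later modification vanishes near $\Psi_k(\Sigma)$, so $T^k(\varphi_l)=0$ for all $l\ge k$. By convexity, $\nabla\varphi_l\to\nabla\phi$ a.e. and locally boundedly. Dominated convergence gives $T^k(\phi)=0$.

Suppose that $h$ is $C^2$ and $\partial_{11}h\le-b<0$ on $B_k$. Since $\Gamma^{-1}e_1$ is parallel to $e_1$, Lemma 3(ii) gives $T^k(h)\le-c_kb$ with $c_k>0$. For convex $v$ and $t>0$, Hölder's inequality yields
$$c_kbt\le T^k(v-\phi-th)\le C_k\|\nabla v-\nabla\phi-t\nabla h\|_{L^p(B_k)}. \tag{15}$$

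**5) The transport problem.** Let $a=q-1$. By weak continuity, $M_\phi$ has a density with values in $[(2\Lambda)^{-1},2\Lambda]$. Since $\phi$ is strictly convex and equals $Q$ outside $U$, the function $\phi^*$ is $C^1$. Its gradient is the identity outside $\bar U$ and maps $U$ into $\bar U$. Hence $M_\phi|_U$ is the image under $\nabla\phi^*$ of the Lebesgue measure on $U$.

This image is absolutely continuous, so $\phi$ is differentiable at $\nabla\phi^*(\xi)$ for a.e. $\xi$, with gradient $\xi$. Thus $\nabla\phi$ pushes $M_\phi|_U$ forward to the Lebesgue measure on $U$.

**Conclusion.** In dimension $d$, write $x=(x_1,x_2,x'')$ and take the potential $\phi(x_1,x_2)+|x''|^2/2$. It is $q$-convex and inherits the properties of Step 5.

A nonzero $h\in C_c^2((0,1)^d)$ has $\partial_{11}h<0$ somewhere, because a compactly supported convex function of $x_1$ vanishes. Hence $\partial_{11}h\le-b<0$ on some $B_k\times B'$, where $B'$ is a ball in $(0,1)^{d-2}$, omitted if $d=2$. Apply (15) on each slice $x''\in B'$ and integrate the $p$-th powers. This gives (7) for $t>0$. Replacing $h$ by $-h$ gives it for $t<0$. ∎

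We now return to the setting that motivated Equation (1).

**Proposition 4.** *Let $\mu$ and $\nu$ be probability measures on bounded convex open sets $U$ and $V$, with densities between two positive constants. Let $\nabla\phi$ be the Brenier map from $\mu$ to $\nu$, with $\phi$ extended to a finite convex function on $\mathbb R^d$.*

*(i) For every $h\in C_c^2(U)$, the family $\phi_t=(\phi+th)^{**}$ satisfies (2) in $L^1(\mu)$.*

*(ii) If the densities are continuous, it satisfies (2) in $L^p(\mu)$ for every $p<\infty$.*

*(iii) For every $p>1$, there are such measures, with $U=V=(0,1)^d$ and $\nu$ uniform, for which no nonzero $h\in C_c^2(U)$ is $p$-admissible.*

*Proof.* By Caffarelli (1992), $\nabla\phi$ is a homeomorphism from $U$ onto $V$ whose inverse is locally $\alpha$-Hölder for some $\alpha\in(0,1)$. If the densities are continuous, the $W^{2,p}$ estimates of Caffarelli (1990) give this for every $\alpha<1$. See also Figalli (2017, Chapter 4).

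By Remark 1, $\phi$ is $q$-convex in $U$ for some finite $q$, and for every $q>2$ in the continuous case. Thus (i) follows from Proposition 1(b), and (ii) from Proposition 1(a). Item (iii) is Proposition 2 with $q>2+p'$. ∎

The same threshold governs the Euler–Lagrange equation.

**Proposition 5.** *Let $X\in L^2(U;\mathbb R^d)$, and let $\phi$ minimize $\int_U|\nabla v-X|^2$ among convex functions $v\in H^1(U)$. If $\phi$ is $4$-convex in $U$, then $\Delta\phi=\operatorname{div}X$ in $U$.*

*For every $q>4$ and $0<\alpha<1-4/q$, there is a field $X\in C^{0,\alpha}$ on a cube whose minimizer is $q$-convex, is of class $C^{1,1}$, and does not satisfy this equation.*

*Proof.* Minimality is equivalent to
$$\int_U\langle\nabla\phi-X,\nabla v-\nabla\phi\rangle\ge0\qquad\text{for all convex }v\in H^1(U). \tag{16}$$
Let $h\in C_c^2(U)$, and choose a convex open set $U'\Subset U$ containing its support. Apply Proposition 1(a) with $p=2$ in $U'$, to a finite convex extension of $\phi|_{U'}$. The resulting functions $\phi_t$ agree with $\phi$ near $\partial U'$, so they extend by $\phi$ to convex functions on $U$. Take $v=\phi_t$ in (16), divide by $t$ and let $t\downarrow0$. This gives $\int\langle\nabla\phi-X,\nabla h\rangle\ge0$, and $-h$ gives the reverse inequality.

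For the second statement, apply Lemma 3 with $a=q/2$. On $U=(-9,9)^d$, set
$$\phi(x)=\Phi(x_1,x_2)+|x''|^2/2,\qquad X=\nabla\phi-(Z(x_1,x_2),0).$$
Lemma 3(ii), applied on each slice, gives (16). Moreover $\operatorname{div}Z\neq0$, because $T(h)\le-2$ for a test function $h$ equal to $-x_1^2$ near $\Omega$. ∎

The Hölder exponent of $X$ can thus be taken arbitrarily close to $1$, but not equal to $1$. Indeed, if $X$ is Lipschitz, then $\Delta\phi-\operatorname{div}X$ is a measure. The uniform estimate (3) then suffices to pass to the limit in (16) along the biconjugates, for any finite $q$.

## 3 Summary of the argument

The exponent $4$ can be read from either side. If $\phi$ is $q$-convex, the perturbation $th$ destroys convexity only below the length $\ell$ for which $\ell^q=t\ell^2$. Convexification changes the function by $t\ell^2$, and its gradient by $\ell\sqrt t$ in $L^2$. This is $O(t)$ exactly when $q\le4$.

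In the counterexample with $a=q/2$, we start from an average of $\partial_{11}v$. We cut its weight into pieces of length $1/N$ and move them to staggered rows of thickness $\lambda$. This multiplies the next correction to the multiplier by about $N^2\lambda$. The gaps between the pieces can hold convexity of height $\lambda^2$, which the multiplier does not see. The corrections are summable when $\lambda^2\ll N^{-4}$.

Several ingredients are borrowed. The comparison with a tangent plane, inside and outside a ball, in the proof of Proposition 1 follows Salim (2025). Inequalities of the type (4) appear in Chazal et al. (2010) and Mérigot et al. (2020). Writing multipliers as second derivatives of positive measures goes back to Lions (1998). Anisotropic rescaling was used to build irregular solutions of Monge–Ampère equations by Wang (1995) and Mooney (2016). The regularized maximum and the spline identity (13) are classical.

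The new step is the staggered arrangement of the cells. It makes the potential strictly convex while preserving the first marginal of the weight, and this cancellation turns a second-order distribution into the divergence of an $L^{p'}$ field.

## 4 Conclusion

The convexity constraint can be active to first order at a strictly convex potential, even one with a nondegenerate Hessian almost everywhere. We determined the exact power of the modulus of convexity that prevents this, for every $p<\infty$ and every $d\ge2$.

Two questions are left open. At the critical exponent our curve averages several biconjugates, and we do not know whether a single one suffices. We also considered only power moduli, and it is natural to look for an integral criterion covering general ones.

## References

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.

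L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 131:135–150, 1990.

L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5:99–104, 1992.

F.-U. Caja-Lopez, M. G. Delgadino, and J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance. arXiv:2605.24232, 2026.

G. Carlier and T. Lachand-Robert. Representation of the polar cone of convex functions and applications. *J. Convex Anal.*, 15:535–546, 2008.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Boundary measures for geometric inference. *Found. Comput. Math.*, 10:221–240, 2010.

A. Figalli. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Rational Mech. Anal.*, 128:381–399, 1994.

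A. González-Sanz and S. Sheng. Linearization of Monge–Ampère equations and statistical applications. arXiv:2408.06534, 2024.

P.-L. Lions. Identification du cône dual des fonctions convexes et applications. *C. R. Acad. Sci. Paris Sér. I*, 326:1385–1390, 1998.

G. Loeper. On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations*, 22:343–374, 2005.

R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.

R. J. McCann, C. Rankin, and K. S. Zhang. The monopolist's free boundary problem in the plane. arXiv:2412.15505, 2024.

Q. Mérigot, A. Delalande, and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In *AISTATS*, 2020.

C. Mooney. Some counterexamples to Sobolev regularity for degenerate Monge–Ampère equations. *Anal. PDE*, 9:881–891, 2016.

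J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 66:783–826, 1998.

A. Salim. Accelerating mathematical research with language models: A case study of an interaction with GPT-5-Pro on a convex analysis problem. arXiv:2510.26647, 2025.

X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.*, 123:841–845, 1995.
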